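# Greedy learning of Ising models needs doubly exponentially many samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward selection is the simplest way to learn a graphical model: to find the neighbors of a vertex, repeatedly add the variable that says most about it given those already chosen, and then prune. Bresler (STOC 2015) proved that this learns every Ising model of maximum degree $d$, with a sample bound doubly exponential in $d$. Other methods need only singly exponentially many samples.

Hamilton, Koehler, and Moitra (NeurIPS 2017) suggested that the second exponential is intrinsic to the greedy approach. To our knowledge, no lower bound beyond the singly exponential one that applies to all algorithms was known.

We prove that they were right. We construct degree-$d$ models on which forward selection, by conditional influence or by conditional mutual information, adds $2^{\Omega(d)}$ non-neighbors before its first neighbor. With fewer than $2^{2^{\Omega(d)}}$ samples it misses at least half of the neighborhood, whatever the stopping threshold. Both bounds are tight. We also show that high-precision couplings are necessary for Bresler's algorithm to behave this way. With $b$-bit couplings, $b\ge\log d$, its sample complexity is $2^{2^{\Theta(\min(b,d))}}$. In particular, the unmodified algorithm learns all $\pm\beta$ spin glasses from $2^{\mathrm{poly}(d)}\log n$ samples.

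## 1 Introduction

An Ising model on a graph $(V,E)$ with $n$ vertices is a distribution over $\{\pm1\}^V$ of the form

$$\mu(x)\propto\exp\Big(\sum_{\{i,j\}\in E}J_{ij}x_ix_j+\sum_{i\in V}h_ix_i\Big).$$

We write $\mathcal I_d$ for the class of models with maximum degree at most $d$, couplings $\alpha\le|J_{ij}|\le\beta$ on the edges, and external fields $|h_i|\le h$. The constants $0<\alpha\le\beta$ and $h\ge0$ are fixed, and asymptotic notation may depend on them. The learner receives independent samples and must find the neighborhood $\partial u$ of each vertex $u$.

Greedy algorithms for this task use a function $\mathrm{score}(i\mid S)$, estimated from the samples, that measures the dependence between $X_u$ and $X_i$ given $X_S$. There are two standard choices. One is the *conditional mutual information* $I(X_u;X_i\mid X_S)$, used in [TAS03, NBSS10, RSS15]. The other is the *conditional influence* $\mathbb E\,|\mathrm{Cov}(X_u,X_i\mid X_S)|$, used up to a constant factor in [Bre15, HKM17]. Given a threshold $\tau>0$, the algorithm **Greedy** starts with $S=\emptyset$ and proceeds as follows.

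1. *Grow:* Find the vertex $i\notin S\cup\{u\}$ of largest empirical score, breaking ties by a fixed order. If its score is at least $\tau$, add it to $S$ and repeat. The final set is called the *pseudo-neighborhood*.
2. *Prune:* Delete each $i\in S$ whose empirical score given $S\setminus\{i\}$ is below $\tau$, and output what remains.

With conditional influence, this is Bresler's algorithm. Estimating a score means filling a table with $2^{|S|}$ rows, so each wrong choice is costly. This leads to the following question.

> *How many non-neighbors can Greedy add on a model of degree $d$, and how many samples does it need as a result?* $\quad(\diamondsuit)$

### 1.1 Background and prior work

**A doubly exponential upper bound.** Early guarantees for Greedy assumed decay of correlations [NBSS10, RSS15]. Bresler removed this assumption.

**Theorem 1** ([Bre15, Theorem 4.1]). *On every model in $\mathcal I_d$, Greedy with conditional influence, a suitable threshold, and $2^{2^{O(d^2)}}\log n$ samples adds at most $2^{O(d^2)}$ vertices and outputs $\partial u$ with high probability.*

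The proof shows that each step removes an exponentially small amount of entropy from $X_u$. This allows exponentially many steps, and hence a doubly exponential table.

**The algorithm or the analysis?** Every algorithm needs $2^{\Omega(d)}\log n$ samples [SW12]. Convex programming and multiplicative weights achieve $2^{O(d)}\log n$ [VMLC16, KM17, WSD19]. These results do not determine where Greedy lies between the two bounds. Hamilton, Koehler, and Moitra, who extended Theorem 1 to general Markov random fields, wrote that in greedy approaches based on mutual information the doubly exponential dependence on the degree "seems intrinsic" [HKM17, Section 1.3]. We state their remark as a conjecture, in our own wording.

**Conjecture 1.** *For every choice of threshold, Greedy needs $2^{2^{\Omega(d)}}$ samples to learn neighborhoods in $\mathcal I_d$.*

### 1.2 This work: Tight bounds for greedy structure learning

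We prove Conjecture 1 for both scores and all constants $\alpha<\beta$.

**Theorem 2** (Main result; informal). *There are models in $\mathcal I_d$, with $2^{\Theta(d)}$ vertices and no external field, on which Greedy with exact scores adds $2^{\Omega(d)}$ vertices before any neighbor of $u$. With fewer than $2^{2^{\Omega(d)}}$ samples, its pseudo-neighborhood omits at least $d/2$ neighbors of $u$ with high probability, for every threshold.*

The failure occurs in the growing phase, so no pruning rule can repair it. Our models have degree $\Theta(\log n)$. They can therefore be learned in $\mathrm{poly}(n)$ time [KM17], while Greedy needs $2^{n^{\Omega(1)}}$ samples.

The construction uses couplings that differ by exponentially small amounts. For Bresler's algorithm this is unavoidable. Say that a model has *$b$-bit couplings* if they are all integer multiples of $\alpha2^{-b}$.

**Theorem 3** (Precision controls the second exponential; informal). *With either score, Greedy succeeds after $2^{O(d)}$ additions, using $2^{2^{O(d)}}\log n$ samples. On models with $b$-bit couplings, Greedy with conditional influence succeeds after $O(d^44^b)$ additions, using $2^{O(d^44^b)}\log n$ samples.*

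The first statement is a modest sharpening of Theorem 1 and shows that Theorem 2 is tight. The second needs a different potential argument. It removes an exponential from Theorem 1 for all models with couplings $\pm\beta$, with arbitrary signs and bounded external fields. It also explains why Theorem 2 assumes $\alpha<\beta$.

### 1.3 Related work

Examples in which Greedy selects a non-neighbor are well known and motivate the pruning step [NBSS10, RSS15]. Bento and Montanari [BM09] proved low-temperature failure results for correlation thresholding and for a form of regularized logistic regression. Greedy selection is also used to learn models with latent variables [BKM19, Goe20, BB20]. In particular, [BKM19] obtains singly exponential bounds for ferromagnetic models with consistent fields, using a different, submodular score.

Our proofs use several existing ideas.

- Blanc, Lange, Qiao, and Tan [BLQT21] showed that greedy decision tree heuristics query the memory bits of the addressing function first when its address is encoded by parities. We use the same device to obtain exponentially many attractive variables.
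- Masking the wires of a circuit with random bits is the technique of private circuits [ISW03].
- Encoding circuits in spin systems is standard [BMV08, WFB12], and strongly coupled cliques appear in the lower bounds of [SW12].
- Our upper bound uses an entropy bound on the variation of martingales, in the manner of Neyman [Ney13].

We prove the versions that we need.

## 2 Preliminaries

For a pair $(U,U')$ of $\pm1$ random variables, let $\phi(U,U')$ be either $|\mathrm{Cov}(U,U')|$ or the mutual information $I(U;U')$ in nats. Statements that do not name a score apply to both.

**Definition 1** (Score). For a distribution $P$ over $\{\pm1\}^V$, the value $\mathrm{score}_P(i\mid S)$ is the average, over $x_S\sim P$, of $\phi$ applied to the law of $(X_u,X_i)$ given $X_S=x_S$. *Exact* scores use $P=\mu$. *Empirical* scores use the empirical distribution of the samples.

In both cases $0\le\phi\le1$, and $\phi=0$ exactly when the covariance is zero. Pinsker's inequality and the $\chi^2$ bound on relative entropy give

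$$\phi(U,U')\ge\tfrac12\mathrm{Cov}(U,U')^2,\qquad I(U;U')\le\frac{\mathrm{Cov}(U,U')^2}{\mathrm{Var}(U)\,\mathrm{Var}(U')}.\tag{1}$$

Scores are continuous in the distribution, uniformly in $|S|$.

**Lemma 1.** *There is an absolute constant $\Gamma\ge1$ such that if the marginals of $P$ and $Q$ on $S\cup\{u,i\}$ are at $\ell_1$ distance $\delta$, then $|\mathrm{score}_P(i\mid S)-\mathrm{score}_Q(i\mid S)|\le\Gamma\sqrt\delta$.*

*Proof.* As a function of a $2\times2$ probability table, $\phi$ is Hölder continuous with exponent $1/2$. Indeed, covariance is Lipschitz, and $t\ln t$ is $1/2$-Hölder on $[0,1]$. Let $P_x,Q_x$ be the conditional tables given $X_S=x$, chosen arbitrarily when undefined. We have

$$P(x)\|P_x-Q_x\|_1\le\|P(x)P_x-Q(x)Q_x\|_1+|P(x)-Q(x)|,$$

so $\sum_xP(x)\|P_x-Q_x\|_1\le2\delta$. The two scores differ by at most $\delta+\sum_xP(x)|\phi(P_x)-\phi(Q_x)|$. This is $O(\sqrt\delta)$ by Jensen's inequality and $\delta\le2$. ∎

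We also use two standard tail bounds. The first follows from Cauchy–Schwarz and McDiarmid's inequality, and the second is a Chernoff bound.

**Fact 2.** *(a) If $\widehat P$ is the empirical distribution of $N$ samples from a distribution $P$ on $K$ points, then $\Pr[\|\widehat P-P\|_1>\sqrt{K/N}+t]\le e^{-Nt^2/2}$. (b) A binomial variable with mean at most $B/6$ is at least $B$ with probability at most $2^{-B}$.*

## 3 Proof overview and formal statements of our results

We want $X_u$ to be correlated with $Y_z$, where $Y$ is an array of $2^k$ random memory spins and $z$ is a random address. Each memory spin is then slightly informative about $X_u$, and it stays so after others have been revealed. If all remaining variables are less informative, Greedy reads the whole array. There are three obstacles.

First, the neighbors of $u$ cannot be hidden completely. They act through the linear field $H=\sum_vJ_{uv}X_v$, which forces one of them to have covariance of order at least $\mathrm{Var}(H)/d$ with $X_u$ when $H$ is bounded. We therefore make the field tiny, of size about $\theta$. The forced covariance is then quadratic in $\theta$, while a memory spin has covariance $\theta2^{-k}$. To obtain a tiny field from couplings of constant size, we let the neighbors hold the binary digits of two random consecutive integers, and we let $H$ be a small multiple of their difference.

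Second, the circuit that computes these digits must be part of the model, so Greedy can select any of its wires. We mask the computation so that no other wire competes with the memory spins.

Third, a long run with exact scores does not by itself imply a sample lower bound. After about $\log N$ steps the empirical scores are dominated by noise, and Greedy might find the neighbors by luck. We attach to $u$ a clique of neighbors whose spins almost always agree. Once the table is sparse, an irrelevant variable always overfits better than a second member of this clique.

**Theorem 4** (Formal version of Theorem 2). *Fix $0<\alpha<\beta$. There is $c>0$ such that for all sufficiently large $d$ and all integers $1\le k\le cd$, there is a model $\mu\in\mathcal I_d$ with a vertex $u$ and the following properties, for either score.*

1. *The model has $d\cdot2^{\Theta(k)}$ vertices, no external field, and $(k+O(1))$-bit couplings.*
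2. *With exact scores, no neighbor of $u$ is among the first $2^k$ vertices that Greedy adds.*
3. *With any number $N\le2^{2^k}$ of samples, with probability $1-2^{-\Omega(d)}$, the pseudo-neighborhood omits at least $d/2$ neighbors of $u$ simultaneously for all $\tau>0$.*

**Theorem 5** (Formal version of Theorem 3). *There is a threshold $\tau=2^{-O(d)}$, depending only on $\alpha,\beta,h,d$, such that the following holds for every $\mu\in\mathcal I_d$ and every vertex $u$. Given $2^{L+O(d)}\log(n/\delta)$ samples, with probability at least $1-\delta$, Greedy adds at most $L$ vertices and outputs $\partial u$. Here one may take*

1. *$L=2^{O(d)}$ for either score;*
2. *$L=O(d^4/\Delta^2)$ for conditional influence, if all couplings at $u$ are integer multiples of $\Delta$.*

To combine the theorems, let $\alpha<\beta$ and $b\ge\log_2d$, and take $k=\min(b-O(1),\lfloor cd\rfloor)$. On models with $b$-bit couplings, the worst-case coefficient of $\log n$ in the sample complexity of Bresler's algorithm is then $2^{2^{\Theta(\min(b,d))}}$.

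## 4 Warm-up: An idealized distribution

We first analyze a distribution defined by a noiseless circuit. Section 5 approximates it by an Ising model.

### 4.1 A masked addressing circuit

Let $m=k+2$. The circuit has one input equal to the constant $1$. Its other inputs are independent uniform bits:

- memory bits $y_a$ for $a\in\{0,1\}^k$;
- two strings $w,w'\in\{0,1\}^k$, which define the address $z=w\oplus w'$;
- a mask bit $r$;
- the binary digits $R_0,\dots,R_{m-1}$ of an integer $0\le R<2^m$.

It outputs the $m+1$ binary digits of each of the integers

$$A^+=R+y_z\qquad\text{and}\qquad A^-=R+1-y_z.$$

The gates are COPY, NOT, and the half adder $(a,b)\mapsto(a\oplus b,\,a\wedge b)$. Every XOR and AND below is computed by a half adder, and both of its outputs count as wires. For use in Section 5, each half adder also has a third incoming wire, which carries the constant $1$.

**Lemma 3.** *There is such a circuit with $O(4^k)$ wires in which each wire feeds at most two gates, the incoming wires of each gate are distinct, and every wire is of one of four kinds:*

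- *memory: an input $y_a$, or a wire obtained from it by COPY gates;*
- *leaky: equal to $y_a\wedge r$ for some $a$;*
- *blind: independent of $(y,z)$;*
- *rare: equal to $0$ unless $R=2^m-1$.*

*Proof.* Trees of COPY gates enforce the conditions on fan-out and distinctness. They preserve the kind of a wire and increase the size by a constant factor, so we ignore them. All inputs other than the $y_a$ are blind. Call a bit *masked* if it has the form $\psi(y,w,w')\oplus r$. A masked bit is uniform given $(y,w,w')$, and is therefore blind.

**Masking the memory.** Compute $t_a=y_a\oplus r$ for every $a$. These bits are masked, and the other outputs of these half adders are leaky.

**Reading the memory.** Given masked bits $a,b$ and a bit $s$ of $w$ or $w'$, select between $a$ and $b$ by computing $(\neg s\wedge a)\oplus(s\wedge b)$. Each of $w,w'$ is individually independent of $(y,z)$. Hence each of the pairs $(s,a)$ and $(s,b)$ is independent of $(y,z)$, and the two inner half adders have blind outputs. The outer one outputs a masked bit and the constant $0$.

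Using binary trees of such selections, compute $t'_a=t_{a\oplus w}$ for every $a$, and then $\sigma=t'_{w'}=y_z\oplus r$. This takes $O(4^k)$ gates.

**Computing the digits.** Set $R_m=0$, $\chi_0=1$, and $\chi_j=R_0\wedge\dots\wedge R_{j-1}$. For $0\le j\le m$, digit $j$ of $A^+$ is $R_j\oplus(y_z\wedge\chi_j)$. We compute it as $G_j\oplus G'_j$, where

$$G_j=R_j\oplus(\sigma\wedge\chi_j),\qquad G'_j=r\wedge\chi_j.$$

Every new wire before this last half adder is a function of $(\sigma,R)$ or of $(r,R)$, so it is blind.

For $j<m$, the bit $G_j$ is uniform given $(y,w,w',r,R_0,\dots,R_{j-1})$, while $G'_j$ depends only on $(r,R_0,\dots,R_{j-1})$. Thus $(G_j,G'_j)$ is independent of $(y,z)$, and the last half adder has blind outputs. For $j=m$, both $G_m$ and $G'_m$ vanish unless $\chi_m=1$, so its outputs are rare.

The digits of $A^-$ are computed in the same way, with $\neg\sigma$ in place of $\sigma$. ∎

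### 4.2 Unread memory has the highest score

Draw a uniform sign $g$ independently of the inputs. Give a wire with value $W$ the *spin* $g(2W-1)$, and write $Y_a=g(2y_a-1)$. The pair $(Y,z)$ is uniform and independent of $(g,r,R)$. For a parameter $0<\theta\le1/4$, draw $X_u\in\{\pm1\}$ with conditional mean $\theta Y_z$ given $g$ and all inputs.

A *feature* is either the spin of a wire or a uniform sign independent of everything above. Put $\kappa=\theta2^{-k}$.

**Lemma 4.** *Let $T\subsetneq\{0,1\}^k$, and condition on any value of $Y_T$. Call a feature fresh if it is the spin of a memory wire with address $a\notin T$. If $X$ is fresh and $X'$ is a feature that is not, then under this conditioning*

$$\phi(X_u,X)\ge\phi(X_u,X')+\kappa^2/5.$$

*Proof.* For a feature $X$, let $\psi=\mathbb E[X\mid Y,z]$. Then

$$\mathbb E[X\mid Y_T]=\mathbb E[\psi\mid Y_T],\qquad\mathrm{Cov}(X_u,X\mid Y_T)=\theta\,\mathrm{Cov}(Y_z,\psi\mid Y_T).$$

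Moreover, $\mathrm{Cov}(Y_z,Y_a\mid Y_T)$ equals $2^{-k}$ for $a\notin T$ and $0$ for $a\in T$. We compute $\psi$ in each case.

- For a memory wire, $\psi=Y_a$.
- For a leaky wire, $X=Y_a$ if $r=1$ and $X=-g$ otherwise. So $\psi=Y_a/2$.
- For a blind wire $W$, the pair $(y,z)$ is uniform given $(g,W)$, and hence so is $(Y,z)$. So $\psi=\mathbb EX=0$. Independent signs also have $\psi=0$.
- For a rare wire, $X=-g$ unless $R=2^m-1$. So $|\psi|\le2\cdot2^{-m}=2^{-k-1}$.

A fresh feature therefore has conditional covariance $\kappa$ with $X_u$. Any other feature either has conditional covariance $0$, or has conditional covariance at most $\kappa/2$ and conditional mean at most $1/4$ in absolute value.

For influence, the gap is at least $\kappa/2\ge\kappa^2/5$. For mutual information, we apply (1) and $|\mathbb E[X_u\mid Y_T]|\le1/4$. The gap is at least

$$\frac{\kappa^2}{2}-\frac{\kappa^2}{4}\Big(\frac{16}{15}\Big)^2\ge\frac{\kappa^2}{5}.\qquad∎$$

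## 5 Proof of Theorem 4

### 5.1 The model

Give each wire $i$ a variable $\xi_i\in\{\pm1\}$, and associate a linear form with each gate.

- A COPY gate from $a$ to $b$ has the form $\xi_a-\xi_b$.
- A NOT gate from $a$ to $b$ has the form $\xi_a+\xi_b$.
- A half adder with operands $a,b$, constant wire $o$, XOR output $s$, and AND output $t$ has the form $\xi_a+\xi_b-\xi_o-\xi_s-2\xi_t$.

Each form takes even values. For each setting of its incoming variables, it vanishes for exactly one setting of its outgoing variables. All forms vanish on the spins $g(2W-1)$ of a correct evaluation, so these are precisely the common zeros.

Write half the sum of the squared forms as a constant plus $\sum_{i<j}K_{ij}\xi_i\xi_j$, with $K$ symmetric. The $K_{ij}$ are integers. Each wire occurs in at most three forms, so $\sum_{j\ne i}|K_{ij}|\le24$.

**Parameters.** Let $b_0\ge0$ be the least integer with $\alpha2^{-b_0}\le\min(1,\beta-\alpha)$. Set

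$$p=\lfloor d/125\rfloor,\quad q=100p,\quad\Delta=\alpha2^{-m-b_0},\quad\theta=\tanh(2\Delta)\le\tfrac14,\quad\kappa=\theta2^{-k},$$

$$\varepsilon=\Big(\frac{\kappa^2}{20\Gamma}\Big)^2,\quad B_0=\Big\lceil\frac{32d}{\varepsilon^2}\Big\rceil,\quad B=24B_0,\quad D=B2^k+d.$$

**The graph.** The model $\mu$ has no external field and consists of the following parts.

1. For each wire $i$, a clique $V_i$ of $q$ vertices with couplings $\alpha$.
2. For each pair with $K_{ij}\ne0$, a $|K_{ij}|p$-regular bipartite graph between $V_i$ and $V_j$, with couplings $-\alpha\,\mathrm{sign}(K_{ij})$.
3. The vertex $u$. For each sign $s$ and each $0\le j\le m$, it is joined to two vertices in the clique of digit $j$ of $A^s$, with couplings $s(\alpha+2^j\Delta)$ and $-s\alpha$.
4. One more clique $C$ of $q$ vertices with couplings $\alpha$. Half of its vertices are joined to $u$ with coupling $\alpha$, and the other half with coupling $-\alpha$.
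5. $D$ isolated vertices.

All couplings are integer multiples of $\Delta$ and have magnitude in $[\alpha,\beta]$. Vertices other than $u$ have degree at most $(q-1)+24p+1\le d$. The degree of $u$ is $q+4(m+1)$, which is at most $d$ for small $c$. The quantities $B$, $D$, and $n$ are $d\cdot2^{\Theta(k)}$, and $1/\varepsilon=2^{O(k)}$. This proves part 1 of the theorem.

Let $\zeta=e^{-\alpha p}$ and $\eta=8n\zeta$. Since $\zeta=2^{-\Omega(d)}$ at a rate independent of $c$, we can choose $c$ so that for all large $d$,

$$n\le e^d,\qquad\eta\le\varepsilon/4,\qquad\eta\,n^2DB^6\le2^{-\Omega(d)}.\tag{2}$$

### 5.2 The model is almost ideal

A configuration is *valid* if it is constant on every clique and the common values on the $V_i$ make all forms vanish. In a valid configuration the contributions of $C$ to the field at $u$ cancel, and

$$H=\sum_vJ_{uv}x_v=2\Delta g(A^+-A^-)=2\Delta Y_z.\tag{3}$$

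A *memory vertex* is a vertex in the clique of a memory wire. A set of vertices is *clean* if it consists of memory vertices with distinct addresses. Let $\mu^*$ be $\mu$ conditioned on validity.

**Lemma 5.**

*(a) Under $\mu^*$, the clique spins and $X_u$ have the distribution of Section 4.2. The common spin of $C$ and the isolated spins are further independent uniform signs.*

*(b) The probability of an invalid configuration is at most $\eta$. Hence $\|\mu-\mu^*\|_1\le2\eta$.*

*(c) For every clean $S$ and every $x_S$, we have $\mu(X_S=x_S)\le2\cdot2^{-|S|}$.*

*Proof.* After summing out $u$ and the isolated vertices, a configuration $x$ of the cliques has probability proportional to

$$\omega(x)=\cosh(H(x))\exp\Big(\sum_{\{i,j\}\in E,\ u\notin\{i,j\}}J_{ij}x_ix_j\Big).$$

If $x$ is constant on cliques, the exponent equals a constant minus $\alpha pq/2$ times the sum of the squared forms. By (3), all valid configurations thus have the same weight $\omega_0$. On such configurations, $X_u$ has conditional mean $\tanh H=\theta Y_z$. This proves (a).

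**The cost of an error.** Given $x$, obtain $\bar x$ by rounding each clique to its majority spin, with ties going to $+1$. Suppose that $t$ forms are nonzero at $\bar x$, and that $x$ and $\bar x$ differ at $f$ vertices.

Each nonzero form has square at least $4$, and $1\le\cosh H\le e^{\beta d}$. So for $t\ge1$ and large $d$,

$$\omega(\bar x)\le\omega_0e^{\beta d-2\alpha pqt}\le\omega_0\zeta^t.$$

For $t=0$ we have $\omega(\bar x)=\omega_0$.

Now pass from $\bar x$ to $x$. Flipping $f_i\le q/2$ spins in a clique lowers the contribution of its internal edges by $2\alpha f_i(q-f_i)\ge\alpha qf_i$. The edges between cliques gain at most $48\alpha pf$ in total, and $\ln\cosh H$ gains at most $2\beta f$. Since $q=100p$, for large $d$ we obtain

$$\omega(x)\le\omega_0\zeta^{t+f}.$$

**Counting errors.** The *free spins* of $x$ are the values of $\bar x$ on $C$ and on the cliques of the input wires, including the constant input. The *error pattern* of $x$ records the set of vertices where $x\ne\bar x$. It also records, for each gate, which outgoing spins of $\bar x$ differ from the values prescribed by its incoming spins.

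The free spins and the error pattern determine $x$. A gate can be wrong in at most three ways, so the sum of $\zeta^{t+f}$ over all patterns is at most

$$(1+3\zeta)^n(1+\zeta)^n\le e^{4n\zeta}\le1+\eta.$$

Let $M$ be the number of assignments to the free spins. The empty pattern gives the valid configurations, whose total weight is $M\omega_0$. All other patterns together give weight at most $\eta M\omega_0$. This proves (b).

Finally, fix a pattern. Memory wires are produced by COPY gates alone, so the spin of a memory vertex is a fixed sign times the free spin of its input $y_a$. For clean $S$, exactly $2^{-|S|}M$ assignments to the free spins therefore give $X_S=x_S$. Summing over patterns yields $\mu(X_S=x_S)\le(1+\eta)2^{-|S|}$, which proves (c). ∎

**Lemma 6.** *Let $S$ be clean with $|S|<2^k$. Suppose that for every $i$, the marginals of $P$ and $\mu$ on $S\cup\{u,i\}$ are within $\varepsilon/2$ in $\ell_1$. If $i$ maximizes $\mathrm{score}_P(i\mid S)$, then $S\cup\{i\}$ is clean.*

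*Proof.* Under $\mu^*$, conditioning on $X_S$ is the same as conditioning on $Y_T$, where $T$ is the set of addresses in $S$. By Lemmas 4 and 5(a), each memory vertex with an address outside $T$ beats every other kind of candidate by at least $\kappa^2/5$.

By Lemma 5(b) and (2), the relevant marginals of $P$ and $\mu^*$ are within $\varepsilon$. By Lemma 1, passing from $\mu^*$ to $P$ changes each score by at most $\Gamma\sqrt\varepsilon=\kappa^2/20$, so the gap remains positive. ∎

Taking $P=\mu$, we see by induction that the first $2^k$ additions are memory vertices. No memory vertex is adjacent to $u$, so part 2 of the theorem follows.

### 5.3 The table becomes sparse

Now suppose that Greedy has $N\le2^{2^k}$ samples. A set $S$ partitions the samples into *cells* according to the value of $X_S$. The empirical score is a sum over cells: a cell $Q$ contributes $|Q|/N$ times $\phi$ of the empirical law of $(X_u,X_i)$ on $Q$. Let

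$$\ell=\max\big(0,\lfloor\log_2(N/B_0)\rfloor\big)\le2^k.$$

**Lemma 7.** *With probability at least $1-2\cdot2^{-d}$, the first $\ell$ additions (or all additions, if there are fewer) are memory vertices, and after $\ell$ additions every cell has at most $B$ samples.*

*Proof.* If $\ell=0$, then $N<2B_0\le B$ and there is nothing to prove. Otherwise $B_02^\ell\le N<2B_02^\ell$.

Consider the marginal on $u$ and at most $\ell$ other vertices. We have $\sqrt{2^{\ell+1}/N}\le\varepsilon/4$. By Fact 2(a), the empirical marginal is within $\varepsilon/2$ of the true one except with probability

$$e^{-N\varepsilon^2/32}\le e^{-2^\ell d}\le e^{-2\ell d}.$$

There are at most $n^\ell\le e^{\ell d}$ nonempty sets of at most $\ell$ vertices. So except with probability $e^{-d}$, Lemma 6 applies at each of the first $\ell$ steps, and the selected set is clean.

Next fix any clean $S$ of size $\ell$ and any $x_S$. By Lemma 5(c), the corresponding cell has expected size at most $4B_0=B/6$. By Fact 2(b), its size exceeds $B$ with probability at most $2^{-B}$. There are at most $(2n)^\ell\le2^{3d2^k}$ pairs $(S,x_S)$. Also $B\ge4d2^k$, because $\varepsilon\le2^{-k}$. A union bound completes the proof. ∎

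### 5.4 Noise beats the remaining neighbors

Call a set of samples *mixed* if $X_u$ is not constant on it. Only mixed cells contribute to empirical scores. We first show that small mixed cells can always be overfit.

**Lemma 8.** *With probability at least $1-2^{-d}$, the following holds for every $S$. If $S$ has $\Phi\ge1$ mixed cells of size at most $B$, then some isolated vertex outside $S$ has empirical score at least $\Phi/(DB^4N)$.*

*Proof.* Condition on the values of $X_u$, and fix a mixed set $Q$ of at most $B$ samples. For an isolated vertex, its empirical covariance with $X_u$ on $Q$ is a linear combination of independent uniform signs with nonzero coefficients. It vanishes with probability at most $1/2$, independently for the $D$ isolated vertices.

There are at most $N^B\le2^{B2^k}$ choices of $Q$. So except with probability $2^{B2^k-D}=2^{-d}$, every such $Q$ has an isolated vertex with nonzero covariance on it.

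A nonzero covariance on $Q$ is an integer multiple of $|Q|^{-2}$, so its magnitude is at least $B^{-2}$. By (1) and $|Q|\ge2$, the cell contributes at least $1/(B^4N)$ to the score of that vertex. Some isolated vertex receives such a contribution from at least $\Phi/D$ cells. It is not constant on these cells, so it is not in $S$. ∎

Call a sample *split* if its spins on $C$ are not all equal. We need to know that few mixed cells contain a split sample, even though Greedy chooses the cells after seeing the data. For this we use runs that cannot see which samples are split.

For $v\in C$, let $\mathcal G_v$ be the growing phase with the candidates $C\setminus\{v\}$ removed, continued for as long as some score is positive. After $t$ steps of $\mathcal G_v$, let $\Phi_{v,t}$ be the number of mixed cells of size at most $B$. Let $\Psi_{v,t}$ be the number of these that contain a split sample.

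**Lemma 9.** *With probability $1-2^{-\Omega(d)}$, we have $\Psi_{v,t}<\Phi_{v,t}/(DB^5)$ for all $v$ and $t$ with $\Phi_{v,t}\ge1$.*

*Proof.* Fix $v$, and condition on all coordinates outside $C\setminus\{v\}$ in all samples. This determines the run $\mathcal G_v$ and its mixed cells.

The only outside neighbors of $C\setminus\{v\}$ are $u$ and $v$. By the Markov property, a given sample is split with conditional probability $\mu(\text{split}\mid X_u,X_v)$. Split samples are invalid. By Lemma 5, each value of $(X_u,X_v)$ has probability at least $(1-\eta)/4\ge1/8$. So this conditional probability is at most $8\eta$.

The conditional expectation of $\Psi_{v,t}$ is therefore at most $8\eta B\,\Phi_{v,t}$. By Markov's inequality, the claim fails for a given $(v,t)$ with probability at most $8\eta DB^6$. There are at most $n^2$ such pairs, and (2) completes the proof. ∎

*Proof of Theorem 4, part 3.* Assume that the events of Lemmas 7, 8, and 9 hold. The events constructed in their proofs do not depend on $\tau$. We claim that Greedy adds at most one vertex of $C$.

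Suppose otherwise. Let $v$ and $v'$ be the first two vertices of $C$ that it adds, and let $S$ be its set just before adding $v'$. Up to this point the run agrees with $\mathcal G_v$. Write $\Phi=\Phi_{v,|S|}$ and $\Psi=\Psi_{v,|S|}$.

Since $v\in S$ is not a memory vertex, Lemma 7 shows that $|S|>\ell$ and that all cells have size at most $B$. Since $v'$ has positive score, $\Phi\ge1$.

On a cell with no split sample, $X_{v'}=X_v$ is constant, so the cell contributes nothing to the score of $v'$. Each of the other $\Psi$ mixed cells contributes at most $B/N$. By Lemma 9, the empirical score of $v'$ is at most

$$\frac{\Psi B}{N}<\frac{\Phi}{DB^4N}.$$

By Lemma 8, an isolated vertex has a strictly larger score. This contradicts the choice of $v'$.

Every vertex of $C$ is a neighbor of $u$, so the pseudo-neighborhood omits at least $q-1\ge d/2$ neighbors. ∎

## 6 Proof of Theorem 5

Fix $\mu\in\mathcal I_d$ and a vertex $u$. Let $H=\sum_vJ_{uv}X_v$, and define

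$$F=\tanh(H+h_u)=\mathbb E[X_u\mid X_{V\setminus\{u\}}],\qquad F_S=\mathbb E[F\mid X_S],\qquad\lambda(S)=\mathbb E|F-F_S|.$$

Put $\gamma=\beta d+h$ and $\rho=\alpha^2e^{-4\gamma}/(\beta d)\le1$. Write $\mathrm{Inf}(i\mid S)$ for the exact conditional influence. For $i\ne u$,

$$\mathrm{Cov}(X_u,X_i\mid X_S)=\mathrm{Cov}(F,X_i\mid X_S)=\mathbb E[(F_{S\cup\{i\}}-F_S)X_i\mid X_S].$$

Together with Jensen's inequality, this gives

$$\mathrm{Inf}(i\mid S)\le\mathbb E|F_{S\cup\{i\}}-F_S|\le\lambda(S).\tag{4}$$

The first bound in the next lemma is a version of the structural results of [Bre15, HKM17]. The second says that at low precision, (4) is nearly tight for some neighbor.

**Lemma 10.** *If $\partial u\not\subseteq S$, then $\max_{v\in\partial u\setminus S}\mathrm{Inf}(v\mid S)\ge\rho$. If the couplings at $u$ are integer multiples of $\Delta$, this maximum is also at least $\Delta\lambda(S)/(\beta d)$.*

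*Proof.* Let $(F',H')$ be a conditionally independent copy of $(F,H)$ given $X_S$. By linearity of covariance,

$$\beta d\max_{v\in\partial u\setminus S}\mathrm{Inf}(v\mid S)\ge\mathbb E\,\mathrm{Cov}(F,H\mid X_S)=\tfrac12\mathbb E[(F-F')(H-H')].\tag{5}$$

The derivative of $\tanh$ is at least $e^{-2\gamma}$ on $[-\gamma,\gamma]$. So the right side of (5) is at least $e^{-2\gamma}\,\mathbb E\,\mathrm{Var}(H\mid X_S)$. For any $v\in\partial u\setminus S$,

$$\mathbb E\,\mathrm{Var}(H\mid X_S)\ge\mathbb E\,\mathrm{Var}(H\mid X_{V\setminus\{v\}})\ge\alpha^2e^{-2\gamma}.$$

This gives the first bound.

For the second, note that $H-H'$ is an integer multiple of $2\Delta$ and has the same sign as $F-F'$. So the right side of (5) is at least $\Delta\,\mathbb E|F-F'|$, which is at least $\Delta\lambda(S)$ by Jensen's inequality. ∎

Next we show that a martingale cannot take many steps comparable to its own $L^1$ norm.

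**Lemma 11.** *Let $\mathbb EZ=0$, $|Z|\le2$, and $\lambda=\mathbb E|Z|>0$. For a filtration $(\mathcal F_t)$, let $Z_t=\mathbb E[Z\mid\mathcal F_t]$. Then for every $M$,*

$$\sum_{t=0}^{M-1}\mathbb E|Z_{t+1}-Z_t|\le\lambda\sqrt{2M\ln(4/\lambda)}.$$

*Proof.* The function $\pi=2\max(Z,0)/\lambda$ is a probability density bounded by $4/\lambda$. Let $\pi_t=\mathbb E[\pi\mid\mathcal F_t]$. The relative entropy of $\pi_{t+1}$ with respect to $\pi_t$ is

$$\mathbb E[\pi_{t+1}\ln\pi_{t+1}]-\mathbb E[\pi_t\ln\pi_t].$$

These quantities telescope to at most $\ln(4/\lambda)$. Pinsker's inequality and Cauchy–Schwarz give $\sum_t\mathbb E|\pi_{t+1}-\pi_t|\le\sqrt{2M\ln(4/\lambda)}$. The same holds for the negative part of $Z$. Multiply both bounds by $\lambda/2$ and add them. ∎

*Proof of Theorem 5.* Set $\tau=\rho^2/4$. For part 1 let $L=\lceil4/\tau^2\rceil$. For part 2 let $\Lambda=\beta d/\Delta$ and

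$$L=\big\lceil32\Lambda^2\ln(8/\tau)\log_2(4/\tau)\big\rceil=O(d^4/\Delta^2).$$

**Estimation.** Apply Fact 2(a) with $\ell_1$ accuracy $(\tau/4\Gamma)^2=2^{-O(d)}$ to each marginal on $u$ and at most $L+1$ other vertices. By a union bound and Lemma 1, $2^{L+O(d)}\log(n/\delta)$ samples make every score with $|S|\le L$ accurate to within $\tau/4$, with probability at least $1-\delta$. We assume this event.

Let $T$ be the smaller of $L+1$ and the number of additions. For $t<T$, let $S_t$ be the set before step $t$, and let $s_t$ be the exact score of the vertex added at that step. Then $s_t\ge3\tau/4$, and

$$\max_i\mathrm{score}_\mu(i\mid S_t)\le s_t+\tau/2\le2s_t.\tag{6}$$

We show that $T\le L$ in each case.

**Arbitrary couplings.** For either score, (1) and Jensen's inequality show that step $t$ lowers the conditional entropy of $X_u$ by at least $s_t^2/2\ge\tau^2/4$. The initial entropy is at most $\ln2$, so $T\le4/\tau^2$.

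**Bounded precision.** Write $\lambda_t=\lambda(S_t)$. By Lemma 10, (4), and (6),

$$\frac{\lambda_t}{2\Lambda}\le s_t\le\mathbb E|F_{S_{t+1}}-F_{S_t}|\le\lambda_t.\tag{7}$$

Divide the steps into epochs. An epoch that starts at step $t_0$ continues for as long as $\lambda_t\ge\lambda_{t_0}/2$. We have $\lambda_0\le1$, and (7) gives $\lambda_t\ge\tau/2$ at every step. So there are at most $\log_2(4/\tau)$ epochs.

Suppose that the epoch starting at $t_0$ has $M$ steps. Apply Lemma 11 to $Z=F-F_{S_{t_0}}$, with the filtration generated by $X_{S_t}$ for $t\ge t_0$. Together with (7), this gives

$$M\cdot\frac{\lambda_{t_0}}{4\Lambda}\le\lambda_{t_0}\sqrt{2M\ln(8/\tau)}.$$

Hence $M\le32\Lambda^2\ln(8/\tau)$, and $T\le L$.

**Correctness.** In both cases the growing phase ends with $|S|\le L$. If a neighbor were missing, Lemma 10 and (1) would give a vertex with exact score at least $\rho^2/2=2\tau$, and the phase would not have ended. So $\partial u\subseteq S$.

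During pruning, a non-neighbor has exact score $0$ by the Markov property, and it is deleted. A neighbor $v$ is the only neighbor outside $S\setminus\{v\}$. Its exact score is therefore at least $2\tau$, and it is kept. ∎

## 7 Conclusion

Greedy neighborhood selection for Ising models has worst-case sample complexity $2^{2^{\Theta(d)}}$, up to the usual factor $\log n$, under both standard scores. For Bresler's algorithm, the inner exponent is governed by the precision of the couplings.

Our lower bound concerns recovering $\partial u$ from the run at $u$, which is what Theorem 1 guarantees. It does not cover methods that pool the runs at different vertices or add several vertices at once, and we do not know whether these can avoid the second exponential. We also leave open whether the low-precision upper bound holds for mutual information, and whether a small random perturbation of the couplings helps as much as low precision does.
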